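# Identifiable Regimes without Identifiable Latents in Recurrent Switching Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When switches depend on the continuous state, temporal structure may determine the regimes of a switching model only up to a linear recombination. Existing theory for general invertible emissions removes this ambiguity by requiring each regime to dominate the others in some tail. That requirement fails as soon as one regime is quieter than another. We show that Gaussian regimes need no such condition. First, a homeomorphism that carries $K$ linearly independent mixtures of $K$ Gaussians to mixtures of another $K$ Gaussians must carry components to components. This holds in every dimension, for all means and covariances, and is false for signed mixtures. Second, we deduce that the regimes of a recurrent switching dynamical system are identifiable whenever its predictive regime probabilities span $\mathbb R^K$. The past need not influence every latent direction, and the continuous latents need not be identifiable.

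## 1 Introduction

Switching dynamical systems describe a time series through a continuous latent state and a discrete regime. Often the regime is the quantity of interest: rest or movement, calm or volatile. A fitted segmentation can be interpreted only if all models with the same observed law agree on it.

Balsells-Rodas et al. (2026b) study recurrent switching dynamical systems (rSDS), in which Gaussian transitions are observed through an unknown invertible map. By stacking $K$ histories with a common endpoint, they show that two equivalent models satisfy
$$A\Phi=A'\Phi'.\tag{1}$$
Here $\Phi,\Phi'$ list the laws of the next observation in each regime, and the rows of $A,A'$ are predictive regime probabilities. Thus $\Phi=\Pi\Phi'$ with $\Pi=A^{-1}A'$.

To conclude that $\Pi$ is a permutation, they assume *covariance separation*, which gives each regime a tail where it dominates. This excludes any model in which one regime has smaller variance than another in every coordinate. With untied variances, it also forces $K$ to be at most the latent dimension.

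We ask what happens without it: **can a change of emission turn Gaussian regimes into linear combinations of other Gaussian regimes?** It can, but never in a way compatible with (1).

- We construct an analytic diffeomorphism of $\mathbb R^4$ that acts on three diagonal Gaussians by a non-permutation matrix $\Pi$.
- We prove that $\Pi$ is a permutation whenever it maps one positive weight vector to another. Equation (1) always supplies such a vector.
- We identify the regimes of an rSDS and, if regimes never coincide, its switching process. We need no separation, analyticity, diagonality or nondegeneracy of the transitions, and no knowledge of the latent dimension.

**Related work.** Gaussian mixtures are identifiable in known coordinates (Yakowitz and Spragins, 1968). For autonomous hidden Markov models, conditional independence identifies arbitrary linearly independent emissions (Allman et al., 2009; Gassiat et al., 2016), and Hälvä and Hyvärinen (2020) build on this. Recurrence removes that independence. The similarity transformations familiar from Ito et al. (1992) then produce different regimes with the same observed law (Section 3.2). Another line of work restricts the emission to be piecewise affine (Kivva et al., 2022; Balsells-Rodas et al., 2024, 2026a; Wu, 2026). Equation (1) is also a mutual contamination model, which is usually resolved by irreducibility or anchor conditions (Katz-Samuels et al., 2019). Covariance separation is a condition of this type.

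| Result | Emission | Switching | What separates the regimes |
|---|---|---|---|
| Hälvä and Hyvärinen (2020) | Bijective | Autonomous | Conditional independence |
| Balsells-Rodas et al. (2024) | Piecewise affine | Autonomous | Form of the emission |
| Balsells-Rodas et al. (2026b) | Diffeomorphism | Recurrent | Spanning and tail dominance |
| This paper | Homeomorphism | Recurrent | Spanning and Gaussianity |

## 2 Recurrent Switching Dynamical Systems

An rSDS has observations $x_t\in\mathbb R^n$, latents $z_t\in\mathbb R^m$ and switches $s_t\in\{1,\dots,K\}$, for $t\le T$. The following assumptions relax the model of Balsells-Rodas et al. (2026b).

**Assumption A1 (Emission).** $x_t=f(z_t,\varepsilon_t)$, where $f$ is a homeomorphism of $\mathbb R^n$. The noises $\varepsilon_t\sim\mathcal N(0,\sigma^2I_{n-m})$ are independent of each other and of the latent process.

**Assumption A2 (Gaussian transitions).** Given the past and $s_t=k$, we have $z_t\sim\mathcal N(m_k(z_{t-1}),\Sigma_k(z_{t-1}))$, with $m_k$ and $\Sigma_k\succ0$ continuous. These $K$ Gaussians are distinct for almost every $z_{t-1}$. The initial latent $z_1$ has a positive density.

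**Assumption A3 (Recurrent switching).** Given the past, $s_t=k$ with probability $Q_{s_{t-1}k}(z_{t-1})$, where $Q$ is a measurable map into the stochastic matrices.

Let $\phi_k(\cdot\mid x_t)$ be the law of $x_{t+1}$ given $x_t$ and $s_{t+1}=k$. Put $\Phi=(\phi_k)_k$ and $w_k(x_{1:t})=p(s_{t+1}=k\mid x_{1:t})$. Then
$$p(\,\cdot\mid x_{1:t})=w(x_{1:t})^\top\Phi(\cdot\mid x_t).\tag{2}$$
For observations, "almost every" refers to $f_\#\mathrm{Leb}$ and its products, which have the same null sets as the observed law.

**Identifiability desiderata.** We want the regimes as distributions on the observation space, whatever coordinates the latents use.

**Definition 2.1 (Equality of regimes).** Two models have *the same regimes* if $K=K'$ and, for almost every $x$, the list $\Phi'(\cdot\mid x)$ is a permutation of $\Phi(\cdot\mid x)$.

## 3 Identifiability Theory for Gaussian Regimes

Section 3.1 treats the matrix $\Pi$ as a static problem. Section 3.2 applies the result to an rSDS. Full proofs are in the appendix.

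### 3.1 Remixing Gaussian Components

**Definition 3.1 (Remix).** A *remix* consists of two lists $g,g'$, each of $K$ distinct nondegenerate Gaussian laws on $\mathbb R^n$, a homeomorphism $\psi$ of $\mathbb R^n$, and a real matrix $\Pi$ such that
$$\psi_\#g_k=\sum_j\Pi_{kj}\,g'_j,\qquad k=1,\dots,K.$$
It is *positive* if, for some $w$, both $w$ and $w'=\Pi^\top w$ have strictly positive entries.

Distinct Gaussians are linearly independent, so $\Pi$ is invertible. Comparing masses gives $\Pi\mathbf 1=\mathbf 1$.

> **Theorem 3.2.** The matrix of a positive remix is a permutation matrix.

In particular, suppose $\psi_\#(Ag)=A'g'$ for stochastic $K\times K$ matrices with $A$ invertible. Then $A'=A\Pi$ is invertible too, so neither matrix has a zero column. The vector $w=A^\top\mathbf 1$ shows that the remix is positive. Hence the mixing proportions and components agree up to relabelling.

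*Proof sketch.* Log-likelihood ratios give one coordinate system for each model. We condition on the ratios that the two systems share.

- **I.** Ax's theorem shows that the remaining ratios vary freely.
- **II.** Their density satisfies linear differential equations in both systems. Analytic continuation then produces a component common to both models.
- **III.** Their range is a polyhedron in both systems, and the change of coordinates maps edges to edges.
- **IV.** Positivity prevents it from reversing an edge. This makes $\Pi$ block diagonal, and induction finishes the proof.

**Understanding positivity.** The relation $\Phi=\Pi\Phi'$ alone is not enough, even for diagonal covariances.

> **Proposition 3.3.** On $\mathbb C^2=\mathbb R^4$, let
> $$g_1\propto e^{-|z_1|^2-2|z_2|^2},\quad g_2\propto e^{-2|z_1|^2-3|z_2|^2},\quad g_3\propto e^{-|z_1|^2-3|z_2|^2}.$$
> There is a real-analytic diffeomorphism $\psi$ that preserves $g_1$ and $g_2$ and satisfies $\psi_\#g_3=\frac32g_1+\frac12g_2-g_3$.

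*Proof.* Put $a=e^{-|z_1|^2-|z_2|^2}$ and $b=e^{-|z_2|^2}$. Under $g_1$, the pair $(a,b)$ is uniform on $\{0<a\le b\le1\}$; this is Rényi's (1953) representation of order statistics. Hence $g_2=3a\,g_1$ and $g_3=\frac32b\,g_1$. The map
$$B(z)=\big(\sqrt{b-a}\;z_1/|z_1|,\ \sqrt{1-b}\;z_2/|z_2|\big)$$
is an analytic diffeomorphism onto the open unit ball, and it sends $g_1$ to the uniform law. Let $\psi$ exchange the two complex coordinates of this ball. It preserves $g_1$ and $a$, and replaces $b$ by $1+a-b$. ∎

### 3.2 Identifying Regimes and the Switching Process

**Assumption A4 (Spanning).** For almost every $x$, there is $t\in\{2,\dots,T-1\}$ such that the vectors $w(x_{1:t-1},x)$ span $\mathbb R^K$ as $x_{1:t-1}$ ranges over any set of full measure.

> **Theorem 3.4.** Let two models satisfy (A1–A3) and give the same law to $x_{1:T}$. Their latent dimensions may differ. Suppose the first satisfies (A4), and the second either satisfies (A4) or has $K'\le K$.
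>
> (i) The models have the same regimes.
>
> (ii) Suppose also that the first model's transition Gaussians are distinct at every $z$. After one global relabelling, $\Phi=\Phi'$, and $Q$ and $Q'$ agree almost everywhere as functions of the observation. The joint laws of $(x_{1:T},s_{2:T})$ coincide.

The extra condition in (ii) holds, for example, when the covariances are constant and distinct.

**Understanding (A4).** Balsells-Rodas et al. (2026b) use sticky switching and transition separation to construct spanning histories. They obtain them on an open set of endpoints, and almost everywhere when $Q$ is analytic. Our argument works at each endpoint separately, so covariance separation can be deleted from their proof with nothing in its place.

Some temporal condition is necessary, since an i.i.d. mixture is a transformed single Gaussian. So is some restriction on the second model: recoding a noise coordinate as a two-component mixture doubles $K$.

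**Example (identifiable regimes, unidentifiable latents).** Let $n=m\ge2$, with regime laws $g_1=\mathcal N(0,I)$ and $g_2=\mathcal N(0,I/2)$ at all times. Take positive initial probabilities $p_0$ and a constant invertible $Q$ with positive entries. With $M(z)=\operatorname{diag}(g(z))Q$,
$$p(z_{1:T})=p_0^\top M(z_1)\cdots M(z_T)\mathbf 1,\qquad w(z_{1:2})^\top\propto p_0^\top M(z_1)M(z_2).$$
So (A4) holds, and three observations identify the regimes and the switching process. Covariance separation fails. The latents are not identifiable up to affine maps, because each sphere about the origin can be rotated by its own angle.

**Understanding (A2).** In the same example, let $\Pi=\left(\begin{smallmatrix}1-\epsilon&\epsilon\\0&1\end{smallmatrix}\right)$. Since $g_2/g_1$ is bounded, $\Pi^{-1}M(z)\Pi$ has positive entries for small $\epsilon>0$. It therefore equals $\operatorname{diag}(g'(z))Q'(z)$, with $g'=\Pi^{-1}g$ and $Q'(z)$ stochastic. Starting from $\Pi^\top p_0$, we get a recurrent model with the same observed law and different regimes. Thus Theorem 3.4 fails for unrestricted regime densities. What excludes these alternatives is that no single emission makes both $g'_1$ and $g'_2$ Gaussian.

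## 4 Conclusions

An invertible emission can remix Gaussian regimes, but only if no mixture has positive weights on both sides. Spanning predictive probabilities therefore identify the regimes of an rSDS, whether or not its continuous latents are identifiable.

**Limitations.** The results concern population laws and give no estimation rates. They do not describe fits with too many regimes, or models whose predictive probabilities fail to span. When regimes coincide at some states, we identify them only up to a state-dependent relabelling.

# Appendix

## A Tools

A *rational hyperplane* is an affine hyperplane with a rational normal. An *exponential sum* is a finite linear combination of functions $e^{\beta\cdot v}$ with real $\beta$. The units of the ring of exponential sums are its nonzero monomials. We use cell decomposition, generic triviality, curve selection and the Łojasiewicz inequality for semialgebraic sets (Bochnak et al., 1998), and three further results.

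**(T1)** (Ax, 1971, Theorem 3). Let $f_1,\dots,f_N$ be analytic on a connected manifold and $\mathbb Q$-linearly independent modulo constants. Write $\operatorname{rank}$ for generic Jacobian rank. Then
$$\operatorname{trdeg}\mathbb R(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})\ge N+\operatorname{rank}(f).$$
In particular, if $\operatorname{trdeg}\mathbb R(f)=\operatorname{rank}(f)$, the $e^{f_i}$ are algebraically independent.

**(T2)** (Gelfand et al., 1994, Chapter 5). Let $\alpha_1,\dots,\alpha_K\in\mathbb Q^d$ affinely span, and let $b_k\ne0$. Let $X$ be the projective closure of $\{[b_ke^{\alpha_k\cdot v}]_k:v\in\mathbb C^d\}$.

- $X$ is irreducible. Its points with no zero coordinate form a smooth open set, of which $\mathbb C^d$ is a covering.
- The components of the complement are divisors $D_F$, one for each facet $F$ of $\operatorname{conv}\{\alpha_k\}$. A linear form vanishes on $D_F$ exactly when its exponential sum has no exponent in $F$.
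- If $X$ is smooth at a generic point of $D_F$, it has local coordinates $(e^{s_1},s_2,\dots,s_d)$ there. The $s_i$ are linear coordinates on $\mathbb C^d$, and $\partial_{s_1}$ is differentiation along an inner normal $\rho_F$ of $F$.

**(T3)** (Saito et al., 2000, §1.4). An analytic germ is *D-finite* if its derivatives span a finite-dimensional space over the rational functions. Such a germ continues along every complex path that avoids a certain algebraic hypersurface. In each direction it satisfies a nonzero linear ODE with polynomial coefficients.

## B Proof of Theorem 3.2

Steps I–III hold for every remix, and apply equally to its primed side. Positivity is used only in Step IV.

**Notation.** We write $g_k$ also for the density. Both $\psi$ and $\psi^{-1}$ preserve null sets. Hence $g(z)$ and $\Pi g'(\psi(z))$ are positively proportional almost everywhere, and by continuity everywhere. So the projective point $[g(z)]$ has positive entries in two systems of homogeneous coordinates, related by $y=\Pi y'$.

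If some of the linear forms $y_k$ and some of the $y'_j$ have the same span, the corresponding Gaussians form a *sub-remix*. A *common component* is an equality $y_k=y'_j$.

Let $\Lambda$ be the $\mathbb Q$-span of the functions $\log(g_k/g_l)$, and $\Lambda'$ that of the $\log(g'_i/g'_j)\circ\psi$, all shifted to vanish at $z=0$. Choose a basis $u=(u_1,\dots,u_c)$ of $\Lambda\cap\Lambda'$. Complete it by $v=(v_1,\dots,v_d)$ to a basis of $\Lambda$, and by $v'=(v'_1,\dots,v'_{d'})$ to a basis of $\Lambda'$. Then
$$[y]=[b_ke^{\gamma_k\cdot u+\alpha_k\cdot v}]_k,\qquad [y']=[b'_je^{\gamma'_j\cdot u+\alpha'_j\cdot v'}]_j.\tag{3}$$
Here $b_k>0$, and the vectors $(\gamma_k,\alpha_k)$ are rational, distinct and affinely spanning.

The map $(u,v)$ is quadratic in $z$, and $(u,v')$ is quadratic in $\psi(z)$. Their ranges $Y,Y'$ are therefore semialgebraic. Equation (3) defines a bijection $\chi(u,v)=(u,\chi_u(v))$ from $Y$ to $Y'$. Its coordinates are linear combinations of logarithms of positive exponential sums. So $\chi$ and its inverse extend analytically to neighbourhoods of $Y$ and $Y'$.

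### Step I. The unshared ratios vary freely

Call a connected analytic submanifold $M\subset Y$ *bialgebraic* if $M$ and $\chi(M)$ each lie in a semialgebraic set of dimension $\dim M$. Let $L,L'$ be the restrictions of $\Lambda,\Lambda'$ to $M$, modulo constants.

**Lemma B.1.** For bialgebraic $M$, we have $\dim L=\dim L'$ and
$$\dim M\ge\operatorname{rank}(L\cap L')+\dim L-\dim(L\cap L').$$

*Proof.* The ratios $y_k/y_l$ and the ratios $y'_i/y'_j$ generate the same field on $M$. By (T1), its transcendence degree equals both $\dim L$ and $\dim L'$. So $L+L'$ and its exponentials have transcendence degree at most
$$2\dim M-\operatorname{rank}(L\cap L')+\dim L.$$
By (T1), this degree is at least $2\dim L-\dim(L\cap L')+\dim M$. ∎

Suppose $M$ lies in no rational hyperplane. Then $\dim L=c+d$, and by (T1) every rational identity in the ratios $y_k/y_l$ that holds on $M$ holds on $Y$. Exponentiating a multiple of any relation between $L$ and $L'$ shows that $L\cap L'$ is spanned by $u$. Thus
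$$\dim M\ge\operatorname{rank}(u|_M)+d.\tag{4}$$

Take $M$ open in $Y$. Its preimage in $\mathbb R^n$ is open, so $M$ lies in no rational hyperplane. We get $d\le d'$, and by symmetry $d=d'$. We also get $\dim Y=r+d$, where $r=\dim u(\mathbb R^n)$.

Choose a relatively open $O\subset u(\mathbb R^n)$ that is an analytic semialgebraic graph $u^2=\eta(u^1)$ over a ball in $\mathbb R^r$. Here $u=(u^1,u^2)$ after reordering, and $O$ is a point if $c=0$. No open subset of $O$ lies in a rational hyperplane. By (T1), the $e^{\gamma\cdot u}$ with $\gamma\in\mathbb Q^c$ are linearly independent on $O$. We will shrink $O$ finitely often.

**The case $d=0$.** Put $y_k=b_ke^{\gamma_k\cdot u}$. By (3), the exponential sums $y'_j$ are all monomial multiples of $y'_1$. So $y'_1$ divides the monomial $y_1$, and every $y'_j$ is a monomial. Each row of $\Pi^{-1}$ therefore has one nonzero entry, which must be 1. Hence $\Pi$ is a permutation. From now on, $d\ge1$.

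### Step II. A common component

Write $Y_O$ and $Y_u$ for the parts of $Y$ over $O$ and over $u$. The map $z\mapsto(u^1,v)$ has generic rank $r+d$. The images of its regular points form a set $Y^\circ$ that is open in $O\times\mathbb R^d$, and dense and of full measure in $Y_O$.

Under $g_k$, the law of $(u,v)$ has a density $h_k$ on $O\times\mathbb R^d$, positive almost everywhere on $Y^\circ$. The remix identity becomes
$$h_k(u,v)\,dv=\pm\sum_j\Pi_{kj}\,h'_j(u,v')\,dv'.\tag{5}$$

**Lemma B.2.** For almost every $u\in O$, the function $h_k(u,\cdot)$ is analytic off an algebraic hypersurface, with D-finite germs.

*Proof.* We use the dimension count of Bernstein (1972). Let $\nu$ be the law of $(u,v)$ on $\mathbb R^N$, where $N=c+d$. Its Fourier transform has the form $\Delta^{-1/2}e^{P/\Delta}$, with $P,\Delta$ polynomials. So the differential operators of total degree at most $\ell$ in coordinates and derivatives send $\nu$ into a space of dimension $O(\ell^N)$.

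Fix $i$. The operators $\partial_{u^2}^\mu\,(u^1)^av^b\,\partial_{v_i}^j$ of degree at most $\ell$ number on the order of $\ell^{N+1}$. Hence there is a nontrivial relation
$$\sum_\mu\partial_{u^2}^\mu\,L_\mu(u^1,v,\partial_{v_i})\,\nu=0.$$
Test it against $\theta(u^1,v)\,(u^2-\eta(u^1))^\mu$, cut off near the graph. This gives $L_\mu h_k=0$ for each $\mu$.

By Fubini, for almost every $u$, the function $h_k(u,\cdot)$ weakly solves a nonzero ODE in each $v_i$, with coefficients polynomial in $v$. Off the zeros of the leading coefficients, a finite vector $U$ of its derivatives satisfies $\partial_iU=B_iU$ for all $i$, with $B_i$ rational. Elliptic regularity makes $U$ analytic there, and the system shows D-finiteness. ∎

Call $u\in O$ *generic* if the following hold on both sides. These conditions exclude only a null set.

- Lemma B.2 and (5) hold at $u$.
- $Y_u$ has interior, and $h_k(u,\cdot)$ is integrable and positive almost everywhere on it.
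- No cancellation occurs when the terms of $y'_j=\sum_k(\Pi^{-1})_{jk}y_k$ with equal $\alpha_k$ are collected. That is, a collected coefficient vanishes only if all its entries $(\Pi^{-1})_{jk}$ do.

Fix a generic $u$. The two parametrisations in (3) share an open real piece, so they define the same variety $X$ in (T2). Let $X'_*\subset X$ be the open set where no $y'_j$ vanishes.

Call a nonempty $E\subset\{\alpha_k\}$ *matched* if, for some $E'$, the forms $\{y_k:\alpha_k\in E\}$ and $\{y'_j:\alpha'_j\in E'\}$ have the same span on $X$. Because there is no cancellation, they then have the same span as linear forms. So **every matched set defines a sub-remix**.

**Lemma B.3.** For each facet $F$ of $\operatorname{conv}\{\alpha_k\}$, one of the following holds.

(a) The set of exponents outside $F$ is matched.

(b) $D_F$ meets $X'_*$, and each analytic germ of $h_k(u,\cdot)$ is annihilated by $\prod_{i=1}^\ell(\rho_F\cdot\nabla-i)$ for some $\ell$.

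*Proof.* If $D_F$ misses $X'_*$, it is also a facet divisor for the primed parametrisation. The forms vanishing on it give (a).

Otherwise choose a generic point of $D_F\cap X'_*$; the variety $X$ is smooth there. Its logarithms $v'$ form a translate of a full lattice in $i\mathbb R^d$, which is Zariski dense. So one of them, $v'_*$, avoids the singular hypersurfaces of the germs $h'_j$ in (T3).

Start at a real point where the germs on both sides of (5) are analytic and nonzero. Continue (5) along a path in $v'$ ending near $v'_*$. Choose the path so that no $y_k$ vanishes and both $v$ and $v'$ avoid their singular hypersurfaces. This is possible because all excluded sets are locally proper complex-analytic subsets.

The right side of (5) is now a holomorphic form near $v'_*$. In the coordinates of (T2), the continued germ of $h_k$ is therefore
$$H=\sum_{i\ge1}a_i(s_2,\dots,s_d)\,e^{is_1},\qquad \operatorname{Re}s_1\ll0,$$
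where $i$ runs over the positive integers.

Write its ODE in $s_1$ as $\sum_ls_1^l\,L_l(s_2,\dots,s_d,\partial_{s_1})H=0$. Each $L_lH$ is periodic in $\operatorname{Im}s_1$, so each vanishes. A nonzero $L_l$ then forces $a_i=0$ for all but finitely many $i$. This gives the equation in (b), which continues back to the original germ. ∎

**Lemma B.4.** Every remix has a common component.

*Proof.* We use induction on $K$. The case $d=0$, which includes $K=1$, is settled. Suppose (b) holds for every facet. Simultaneous diagonalisation of the operators $\rho_F\cdot\nabla$ makes a nonzero germ an exponential sum, with exponents $\beta$ satisfying $\beta\cdot\rho_F>0$ for all $F$. This is impossible, since the facet normals of a polytope positively span $\mathbb R^d$. So (a) holds for some facet and gives a smaller sub-remix. ∎

### Step III. Polyhedral structure

Relabel so that component 1 is common, and normalise $y_1=y'_1=1$. Then $(\gamma_1,\alpha_1)=0$, and (3) holds without brackets. Put $h=h_1$ and $h'=h'_1$, so that
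$$h=|\det D\chi_u|\;h'\circ\chi.\tag{6}$$
If $y_k$ is any common component, then $\log y_k$ lies in $\Lambda\cap\Lambda'$ up to a constant, so $\alpha_k=0$. Applying Lemma B.4 to sub-remixes gives, for generic $u$:
$$\text{every matched set contains }0.\tag{7}$$

**Lemma B.5.** Let $\Gamma=\{\xi:\alpha_k\cdot\xi\ge0\text{ for all }k\}$. For generic $u$, each analytic germ of $h(u,\cdot)$ is an exponential sum whose exponents are strictly positive on $\Gamma\setminus\{0\}$.

*Proof.* First, $0$ is a vertex of $\operatorname{conv}\{\alpha_k\}$. Otherwise some $\alpha_k\ne0$ occurs in a vanishing positive integer combination of exponents. Then $y_k$ is a unit in the algebra generated by the $y_l$ on $Y_u$. It is therefore a monomial in $v'$, so $\{\alpha_k\}$ is matched. This contradicts (7).

By (7), Lemma B.3(b) holds for every facet through $0$. The normals of these facets span $\mathbb R^d$ and generate the cone $\Gamma$. The claim follows. ∎

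**Lemma B.6.** After shrinking $O$, the set $Y_O$ is cut out of $O\times\mathbb R^d$ by finitely many closed half-spaces with rational normals. For generic $u$, finitely many hyperplanes divide $Y_u$ into cells, on each of which $h$ is a nonzero exponential sum.

*Proof. Closedness.* For almost every $u$, the conditional law of $z$ under $g_1$ has all moments. Let $v_0\notin Y_u$. The semialgebraic function
$$\epsilon\mapsto\inf\{|z|:u(z)=u,\ |v(z)-v_0|\le\epsilon\}$$
tends to infinity as $\epsilon\to0$, so it exceeds a negative power of $\epsilon$. Hence $\int_{B(v_0,\epsilon)}h=O(\epsilon^\ell)$ for every $\ell$.

This is impossible if $v_0\in\operatorname{supp}h(u,\cdot)$. In that case $v_0$ lies in the closure of an open semialgebraic set on which $h$ is a nonzero exponential sum. By curve selection and Łojasiewicz's inequality, this set contains a ball of radius $\epsilon^{\ell_1}$ inside $B(v_0,\epsilon)$. The sum vanishes to finite order at $v_0$, so its integral over that ball is at least $\epsilon^{\ell_2}$, for fixed $\ell_1,\ell_2$.

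Thus $\operatorname{supp}h(u,\cdot)\subset Y_u$. By generic triviality, for almost every $u$,
$$(\overline Y)_u=\overline{Y^\circ_u}\subset\operatorname{supp}h(u,\cdot)\subset Y_u.$$
The set of $u$ with $(\overline Y)_u\ne Y_u$ is semialgebraic and null. After shrinking $O$, both $Y_O$ and $Y'_O$ are closed in $O\times\mathbb R^d$, and each is the closure of its interior.

*Facets.* The map $\chi$ matches the two boundaries, so their cells of dimension $r+d-1$ are bialgebraic. Shrink $O$ to discard the cells on which $u$ has rank below $r$. By (4), each remaining cell lies in a rational hyperplane.

Near a generic point of such a cell, $Y_O$ is one closed side of that hyperplane. The defining affine function, viewed as a quadratic polynomial in $z$, has a local extremum at any preimage of the point. A local extremum of a quadratic is global.

So $Y_O$ lies in the intersection of these half-spaces. Inside the connected interior of that intersection, its boundary has codimension at least two and cannot separate. The two sets are therefore equal.

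*Cells.* Fix a generic $u$. Let $M$ be a $(d-1)$-dimensional semialgebraic cell in the interior of $Y_u$ across which the formula for $h$ changes. By (6), $h'$ is not analytic along $\chi(M)$. So $M$ is bialgebraic by Lemma B.2.

Suppose $M$ lies in no rational hyperplane of $\mathbb R^d$. Then it is Zariski dense in $X$ by (T1). A multiple of any element of $L\cap L'$ gives an identity $e^{\beta\cdot v}=b\,e^{\beta'\cdot v'}$ of rational functions on $X$. The right side has no zero or pole on $X'_*$, which meets $D_F$ for every facet $F\ni0$. Hence $\beta\cdot\rho_F=0$ for these facets, and $\beta=0$.

Lemma B.1 now gives $\dim M\ge d$, a contradiction. So all these cells lie in finitely many hyperplanes. ∎

**Lemma B.7.** Every $y_k$ is bounded on $Y_u$, for each $u\in O$.

*Proof.* The recession cone of $Y_u$ does not depend on $u$, so we may take $u$ generic. Suppose $p=\sum_ky_k$ is unbounded.

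For $a\ge0$, the function $p^ah$ is integrable exactly when
$$(a\alpha_k+\beta)\cdot\xi<0\tag{8}$$
for every $k$, every cell, every exponent $\beta$ of $h$ on that cell, and every nonzero recession vector $\xi$ of the cell. Sufficiency follows term by term. If (8) fails, the leading terms show that $p^ah$ stays bounded below along $v+\tau\xi$ as $\tau\to\infty$, uniformly for $v$ in some open set.

Let $a_*\in(0,\infty)$ be the first value at which (8) fails. The inequalities hold weakly at $a_*$, so $p^{a_*}h$ is bounded. It is also bounded below along an open family of rays in some direction $\xi$.

The functions $p$ and $\sum_jy'_j$ are comparable, since $y=\Pi y'$ and both vectors are positive. By (6), the primed side has the same threshold $a_*$. So $p^{a_*}\,h'\circ\chi$ is bounded too. Therefore $|\det D\chi_u|$ is bounded below along these rays.

Take leading terms in the exponential sums defining $\chi_u$. On a smaller open set of $v$, for some vector $\xi'$,
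$$\chi_u(v+\tau\xi)-\tau\xi'\longrightarrow\chi_\infty(v)\quad\text{in }C^1,\qquad \det D\chi_\infty\ne0.$$
So the functions $e^{\alpha'\cdot\chi_\infty(v)}$ with distinct $\alpha'$ are linearly independent. The linear combinations of the $y_k$ that tend to zero along all these rays consequently form the space
$$\operatorname{span}\{y_k:\alpha_k\cdot\xi<0\}=\operatorname{span}\{y'_j:\alpha'_j\cdot\xi'<0\}\quad\text{on }Y_u.$$
By (7), this space is zero, so $\xi\in\Gamma$. Lemma B.5 gives $\beta\cdot\xi>0$, contradicting (8) at $a=0$. ∎

### Step IV. Positivity splits the remix

We now assume positivity and show that, after relabelling, $\Pi$ is block diagonal with at least two blocks. Each block is a positive remix with fewer components, so the theorem follows by induction.

**The case $c=0$.** For $k\ne1$, the function $-\log y_k$ is a nonconstant quadratic, and it is bounded below by Lemma B.7. All these functions tend to infinity along a generic ray in $\mathbb R^n$. So the first unit vector $e_1$ is a limit of $y$, and $\Pi^{-1}e_1\ge0$. Likewise $\Pi e_1\ge0$.

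Both matrices have first row $e_1^\top$. Thus
$$w'_1=w_1+\sum_{k\ne1}w_k\Pi_{k1}\ge w_1,$$
and symmetrically $w_1\ge w'_1$. Hence $\Pi_{k1}=0$ for $k\ne1$, and $\Pi$ splits.

**The case $c>0$.** By Lemma B.7, $Y_u$ contains no line, so it has a vertex. The bijection $\chi_u:Y_u\to Y'_u$ extends to a local diffeomorphism at every point, so it maps faces to faces. Shrink $O$ so that the face structures and their correspondence are constant.

Fix corresponding vertices $a(u)$ and $a'(u)$. They are affine in $u$ with rational linear parts, and their edge directions are constant and rational. Define the germ
$$\tilde\chi_u(v)=\chi_u(a(u)+v)-a'(u).$$

**Lemma B.8.** $D\tilde\chi_u(0)$ does not depend on $u$.

*Proof.* Parametrise corresponding edges by $a(u)+s\xi$ and $a'(u)+s'\xi'$. Scale $\xi$ so that the numbers $\alpha_k\cdot\xi$ are integers with greatest common divisor 1, and scale $\xi'$ likewise. The edge directions at a vertex span $\mathbb R^d$. So it suffices to show that $ds'/ds$ at $0$ is constant in $u$.

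On the edge, the $y_k$ generate the field $\mathbb R(\zeta)$, where $\zeta=e^s$. The $y'_j$ generate $\mathbb R(\zeta')$, where $\zeta'=e^{s'}$. The fields agree, so $\zeta'$ is a Möbius function of $\zeta$ fixing 1. The two families also have the same set of poles.

If the $\alpha_k\cdot\xi$ take both signs, this set is $\{0,\infty\}$. Then $\zeta'=\zeta^{\pm1}$, and we are done.

Otherwise choose the signs of $\xi,\xi'$ so that all exponents are nonnegative. The only pole is $\infty$, so
$$\zeta'-1=\kappa(u)(\zeta-1).$$
The function $w^\top y=w'^\top y'$ is strictly increasing in both $\zeta$ and $\zeta'$. **Hence $\kappa>0$.**

If the edge is unbounded, Lemma B.7 shows that both $\zeta$ and $\zeta'$ range over $(0,1]$. So $\kappa=1$.

If the edge is bounded, its other endpoint has $s=l(u)$ and $s'=l'(u)$. These are nonzero affine functions with rational linear parts, and
$$e^{l'}+\kappa=1+\kappa e^{l}.\tag{9}$$
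Let $j$ be the largest degree in $\zeta$ among the $y_k$. Comparing coefficients of $\zeta^j$ in $y=\Pi y'$ and $y'=\Pi^{-1}y$ shows that $\kappa^{j}$ and $\kappa^{-j}$ are exponential sums in $u$ with rational exponents. So $\kappa=be^{\gamma\cdot u}$ with $b>0$.

All four terms of (9) are now positive monomials. If $\gamma\ne0$, linear independence forces $e^{l'}=1$, which is false. Hence $\kappa$ is constant. ∎

**Lemma B.9.** The germ $\tilde\chi_u$ does not depend on $u$.

*Proof.* Let $G=\tilde\chi_{u}^{-1}\circ\tilde\chi_{\bar u}$ for two points $u,\bar u\in O$. It fixes $0$, has derivative $I$ there, and preserves each facet hyperplane through $0$.

Pullback by $G$ preserves $W=\operatorname{span}\{e^{\alpha_k\cdot v}\}$. Since $G^*-1$ raises the order of vanishing at $0$, it is nilpotent on $W$. So for $q$ in the algebra $R$ generated by $W$, the iterate $q\circ G^j$ is a polynomial in $j$. Let $\deg q$ be its degree in $j$. This is the usual degree function of a locally nilpotent derivation (Freudenburg, 2017). It is additive on products and extends to the fraction field. Nonzero elements of that field which are integral over $R$ also give polynomials in $j$, so they have $\deg\ge0$.

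Write a facet hyperplane as $\beta\cdot v=0$, with $\beta$ primitive in the lattice generated by the $\alpha_k$. The elements of $R$ vanishing on it form a nonzero $G^*$-stable ideal. Applying $G^*-1$ repeatedly gives a nonzero element $q$ of this ideal with $\deg q=0$.

Since $\beta$ is primitive, $q=(1-e^{\beta\cdot v})q_1$. The exponents of $q_1$ are lattice points in the convex hull of those of $q$. Each monomial of $q_1$ therefore has a power in $R$, so $q_1$ is integral over $R$. Hence $\deg(1-e^{\beta\cdot v})\le0$, and $\deg e^{\beta\cdot v}\le0$. The same argument for $-\beta$ gives equality.

The facet normals at a vertex span $\mathbb Q^d$. So every $e^{\alpha_k\cdot v}$ has degree zero and is fixed by $G^*$. Thus $G$ is the identity. ∎

Write $\tilde\chi$ for the common germ. At the point $(u,a(u)+v)$,
$$y_k=\tilde b_k\,e^{\lambda_k\cdot u}e^{\alpha_k\cdot v},\qquad y'_j=\tilde b'_j\,e^{\lambda'_j\cdot u}e^{\alpha'_j\cdot\tilde\chi(v)}.$$
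The vectors $(\lambda_k,\alpha_k)$ come from $(\gamma_k,\alpha_k)$ by an invertible rational shear, so they are distinct and affinely spanning. The same holds on the primed side.

Linear independence in $y=\Pi y'$ gives $\Pi_{kj}=0$ unless $\lambda_k=\lambda'_j$. Since $c>0$, the $\lambda_k$ are not all equal. So $\Pi$ splits, and Theorem 3.2 is proved. ∎

## C Proof of Theorem 3.4

**(i)** We begin with the stacking argument of Balsells-Rodas et al. (2026b). By (2) and Fubini, for almost every $x$ and every $2\le t<T$,
$$w(x_{1:t-1},x)^\top\Phi(\cdot\mid x)=w'(x_{1:t-1},x)^\top\Phi'(\cdot\mid x)$$
for almost every $x_{1:t-1}$. By (A4), we can choose $K$ such histories to obtain (1) with $A$ invertible.

The entries of $\Phi(\cdot\mid x)$ are linearly independent, so $K\le K'$. The reverse inequality is either assumed or follows by symmetry.

Each entry of $\Phi$ is the image under $f$ of a nondegenerate Gaussian on $\mathbb R^n$, with the noise coordinates included. So $\psi=f'^{-1}\circ f$ and $\Pi=A^{-1}A'$ define a remix. It is positive by the observation after Theorem 3.2. Hence $\Pi$ is a permutation.

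**(ii)** For each permutation $\pi$, consider the set of $x$ where $\phi_k(\cdot\mid x)=\phi'_{\pi(k)}(\cdot\mid x)$ for all $k$. These finitely many sets are closed by continuity, and disjoint because the regimes are distinct. Their union is dense by (i). Since $\mathbb R^n$ is connected, one of them is all of $\mathbb R^n$. Relabel so that $\Phi=\Phi'$.

Linear independence in (2) now gives $w=w'$ almost everywhere, for all $t<T$. By Bayes' rule, the filtering vector $F(x_{1:t})=p(s_t=\cdot\mid x_{1:t})$ also agrees in the two models for $2\le t<T$. Regarding $Q$ and $Q'$ as functions of the observation,
$$F^\top Q(x_t)=w^\top=F^\top Q'(x_t).$$
At the time $t$ given by (A4), the vectors $w$ span $\mathbb R^K$, so the vectors $F$ do too. Thus $Q=Q'$ almost everywhere.

Finally, the law of $x_1$, the vector $w(x_1)$, and the kernels $\Phi$ and $Q$ determine the joint law of $(x_{1:T},s_{2:T})$. ∎
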